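# Number of Particles for Sequential Bayesian Clustering with Dirichlet Process Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Dirichlet process mixtures are a standard tool for clustering when the number of clusters is unknown. For data that arrive one at a time, the posterior is often approximated by a particle method, which keeps $N$ candidate clusterings and extends them to each new point. It has been unclear how $N$ must grow with the number of data $n$, and exponential growth has been asserted. The present paper determines the leading term of $\ln N$ for the conjugate Gaussian location mixture, on data generated by the model. In dimension $d\ge2$ with concentration parameter $\alpha$, the threshold is $\alpha(d+1)(\ln n)^2/24$. In dimension one, it is $(\ln n)^2/(8\ln\ln n)$. Below the threshold, the output is asymptotically singular to the posterior, whatever the proposal and the selection rule. Above it, the ordinary particle filter recovers both the posterior and the marginal likelihood. We also obtain the exact threshold without resampling, and lower bounds for methods that revise recent labels.

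## 1 Introduction

Bayesian clustering describes the uncertainty of a clustering by a posterior distribution on partitions of the data. With a Dirichlet process prior (Ferguson, 1973), the number of clusters can grow as data accumulate. The posterior involves a sum over all partitions, so it has to be approximated.

Particle methods construct an approximation in one pass. They store a list of partitions, extend these to each new point, and select which extensions to keep. Examples are sequential imputation (Kong et al., 1994; MacEachern et al., 1999), particle filters (Fearnhead, 2004), particle learning (Carvalho et al., 2010) and beam search (Daumé, 2007). They also serve as models of human category learning (Sanborn et al., 2010).

The necessary length of the list has been disputed. For models that forget their past, a number of particles linear in $n$ controls the error of the marginal likelihood (Cérou et al., 2011). This theory does not apply when static parameters are learned (Kantas et al., 2015). Chopin et al. (2010) argued that particle learning needs exponentially many particles, and noted the lack of formal results. For Dirichlet process clustering, Trojan et al. (2026) motivate a new algorithm by exponential growth of the required number. To our knowledge, no such lower bound has been proved for data generated by the model, and polynomial growth has not been ruled out.

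In the present paper, we answer this question for the Gaussian location mixture in any fixed dimension $d$. The thresholds for $\ln N$ are as follows.

| | $d=1$ | $d\ge2$ |
|---|---|---|
| Best particle method (attained by the particle filter) | $\dfrac{(\ln n)^2}{8\ln\ln n}$ | $\dfrac{\alpha(d+1)}{24}(\ln n)^2$ |
| Sequential imputation (no resampling) | $\dfrac{(\ln n)^2}{4\ln\ln n}$ | $\dfrac{\alpha(d+1)}{8}(\ln n)^2$ |

Thus polynomially many particles never suffice, and exponentially many are not needed. We show that the threshold is determined by how much later data change the posterior probability of earlier labels. Yamazaki (2016) expressed the effect of additional data on the labels through differences of free energies, and evaluated it for regular finite mixtures. We use this decomposition and compute the free energies of the Dirichlet process mixture, where the regular expansion is unavailable.

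Section 2 defines the model and the algorithms. Section 3 derives the free energies, and Section 4 derives the number of particles. Sections 5 and 6 give a discussion and the conclusion.

## 2 Sequential Bayesian Clustering

Fix $d\ge1$ and $\alpha,\tau>0$. Let $\phi$ be the standard normal density on $\mathbb R^d$. Let $V_j\sim\mathrm{Beta}(1,\alpha)$ and $\theta_j\sim H=\mathcal N(0,\tau^2I_d)$, $j\ge1$, be independent, and define

$$
r_j=\prod_{i\le j}(1-V_i),\qquad w_j=V_jr_{j-1},\qquad G=\sum_{j\ge1}w_j\delta_{\theta_j}.
$$

Then $G$ is a Dirichlet process with base measure $\alpha H$ (Sethuraman, 1994). Given these variables, the pairs $(Z_i,X_i)$ are i.i.d., with $P(Z_i=j)=w_j$ and $X_i\sim\mathcal N(\theta_{Z_i},I_d)$. The density of $X_i$ is

$$
p_G(x)=\int\phi(x-\theta)\,G(d\theta).
$$

For a sequence of points, $p_G$ denotes the product density.

We write $X^t=(X_1,\dots,X_t)$ and $X_{t+1}^m=(X_{t+1},\dots,X_m)$. Let $Y^t$ be the partition of $\{1,\dots,t\}$ induced by the labels $Z^t$. The symbol $p$ without a suffix denotes densities under the whole model. The targets are the posterior $p(y\mid X^n)$ of $Y^n$ and the marginal likelihood $p(X^n)$.

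**Definition 1 (Particle method).** A method with $N$ particles holds, at each time $t$, a list of at most $N$ partitions of $\{1,\dots,t\}$. The list is computed from $X^t$, the horizon $n$ and an independent random seed. Each member extends a member of the list at time $t-1$. At time $n$, the method returns one member $\hat Y$ of its list.

The method is *properly weighted* if its final particles $y^i$ carry weights $W^i\ge0$ such that, for every $f$,

$$
E\Big[\sum_iW^if(y^i)\,\Big|\,X^n\Big]=\sum_yp(X^n,y)f(y).
$$

In that case, $\hat p=\sum_iW^i$ is its estimate of $p(X^n)$.

**Example 2 (Sequential imputation).** The particles evolve independently. A particle $y^{t-1}$ is extended by a draw from $p(y^t\mid X^t,y^{t-1})$. Its final weight is $N^{-1}\prod_tp(X_t\mid X^{t-1},y^{t-1})$. The output is drawn in proportion to the weights.

**Example 3 (Particle filter).** Each extension $y^t$ of each current particle $y^{t-1,i}$ receives the score $p(X_t,y^t\mid X^{t-1},y^{t-1,i})$. The new list consists of $N$ independent draws in proportion to these scores. Starting from $\hat p_0=1$, set

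$$
\hat p_t=\hat p_{t-1}\frac1N\sum_ip(X_t\mid X^{t-1},y^{t-1,i}).
$$

The final weights are $\hat p_n/N$, and the output is uniform on the list.

Both examples are properly weighted. Definition 1 also covers adaptive resampling, the resampling rule of Fearnhead (2004), learned proposals and deterministic beam search.

The error function is the mean total variation distance between the law of the output and the posterior:

$$
D(n)=E\Big[\max_B\big|P(\hat Y\in B\mid X^n)-P(Y^n\in B\mid X^n)\big|\Big].
$$

We say that an event holds *with high probability* if its probability tends to one.

## 3 Effect of Later Data on Earlier Labels

### 3.1 Formulation by Free Energy Functions

For $0\le t\le m$, define the effect of the later data and the free energy by

$$
I(t,m)=\ln\frac{p(Y^t\mid X^m)}{p(Y^t\mid X^t)},\qquad
F(t,m)=\ln\frac{p_G(X_{t+1}^m)}{p(X_{t+1}^m\mid X^t,Y^t)}.
$$

Bayes' rule gives a pointwise form of the decomposition in Yamazaki (2016):

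$$
I(t,m)=F(0,m)-F(0,t)-F(t,m).\tag{1}
$$

Put $L=\ln n$. For $0\le a\le b\le1$, define

$$
\begin{aligned}
A_n&=L^2/\ln L,&\Phi(a,b)&=(b-a)^2/4&&(d=1),\\
A_n&=\alpha(d+1)L^2,&\Phi(a,b)&=\int_0^\infty\Big(\frac b2-u-\frac{(a-u)_+}2\Big)_+du&&(d\ge2).
\end{aligned}
$$

The integral equals $b^2/8-a^2/4$ when $a\le b/2$, and $(b-a)^2/4$ otherwise. The function $\Gamma(a,b)=\Phi(0,b)-\Phi(0,a)-\Phi(a,b)$ is therefore

$$
\Gamma(a,b)=\frac{a(b-a)}2\quad(d=1),\qquad
\Gamma(a,b)=\frac{a^2-(2a-b)_+^2}8\quad(d\ge2).\tag{2}
$$

Let $\kappa=\max_a\Gamma(a,1)$. For $d=1$, we have $\kappa=1/8$, attained at $a=1/2$. For $d\ge2$, we have $\kappa=1/24$, attained at $a=2/3$.

**Theorem 4.** *Fix $0\le a<b\le1$. Let $0\le t<m\le n$ satisfy $\ln(t+1)/L\to a$ and $\ln m/L\to b$. Then $F(t,m)/A_n\to\Phi(a,b)$ in probability.*

The proof is given in the next subsection.

**Corollary 5.** *If also $a>0$, then $I(t,m)/A_n\to\Gamma(a,b)$ in probability. Moreover, $\max_{t\le n}I(t,n)/A_n\to\kappa$ in probability.*

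**Proof of Corollary 5:** The first statement follows from Eq. (1), and it gives the lower bound on the maximum.

For the upper bound, fix an integer $h\ge2$, and put $t_0=0$ and $t_l=\lfloor n^{l/h}\rfloor$ for $1\le l\le h$. Let $t_l\le t\le t'=t_{l+1}$. The variable $e^{F(0,t_l)-F(0,t)}$ is a likelihood ratio with mean one. Each of the two factors in

$$
e^{F(t',n)-F(t,n)}=
\frac{p(X_{t+1}^{t'}\mid X^t,Y^t)}{p_G(X_{t+1}^{t'})}\cdot
\frac{p(X_{t'+1}^n\mid X^{t'},Y^t)}{p(X_{t'+1}^n\mid X^{t'},Y^{t'})}
$$

also has mean one. By Markov's inequality, with high probability these three ratios are at most $n^2$ for all $t$ simultaneously. Then

$$
I(t,n)\le F(0,n)-F(0,t_l)-F(t_{l+1},n)+6L.
$$

Apply Theorem 4 at the finitely many grid points, with $F(0,0)=F(n,n)=0$. Since $\Phi$ is continuous, letting $h\to\infty$ gives the claim. **(End of Proof)**

### 3.2 Proof of Theorem 4

Write $X'=X_{t+1}^m$ and $\mathcal D=(X^t,Z^t)$, and fix a small $\varepsilon>0$. All factors $n^{o(1)}$ below are bounded deterministically and uniformly in the indices.

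**Step 1: A typical event.** Put

$$
M=\lceil3\alpha L\rceil,\qquad R=\ln L,\qquad u_j=\frac j{\alpha L},\qquad s_j=\frac{(a-u_j)_+}2.
$$

Let $n_j$ be the number of $i\le t$ with $Z_i=j$. Given $\mathcal D$, all the $V_j$ and $\theta_j$ are independent, with

$$
V_j\sim\mathrm{Beta}\Big(1+n_j,\ \alpha+\sum_{l>j}n_l\Big),\qquad
\theta_j\sim\mathcal N\Big(\mu_j,\frac{I_d}{n_j+\tau^{-2}}\Big),\tag{3}
$$

where $\mu_j$ is the posterior mean. Let $T$ be the event that $Z_i\le M$ for all $i\le t$ and that, for all $j\le M$,

$$
|\ln r_j+j/\alpha|\le L^{2/3},\qquad V_j\ge L^{-2},\qquad |\theta_j|,|\mu_j|\le R,
$$

$$
|n_j-tw_j|\le L\sqrt{tw_j},\qquad |\theta_j-\mu_j|\le L/\sqrt{n_j+1}.
$$

The variables $-\ln(1-V_j)$ are independent exponentials with mean $1/\alpha$. The first condition therefore holds with high probability by Kolmogorov's inequality. It implies $r_M=n^{-3+o(1)}$, so a label above $M$ occurs with probability $o(1)$. Each remaining condition fails for a given $j$ with probability $O(L^{-2})$, by the beta distribution function, Gaussian tails or Chebyshev's inequality. Hence $P(T)\to1$.

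Set $\hat w_j=n_j/t$ if $u_j<a$, and $\hat w_j=0$ otherwise. On $T$, for $j\le M$,

$$
\begin{gathered}
w_j=n^{-u_j+o(1)},\qquad 1-V_j=n^{o(1)},\qquad n_j+1=n^{2s_j+o(1)},\\
|w_j-\hat w_j|\le n^{-u_j-s_j+o(1)},\qquad |\theta_j-\mu_j|\le n^{-s_j+o(1)}.
\end{gathered}\tag{4}
$$

Let $\bar G=\sum_{j\le M}\bar w_j\delta_{\theta_j}$, where $\bar w_j=w_j/(1-r_M)$. The weights $\bar w_j$ also satisfy Eq. (4). On $T$, the product laws $p_G$ and $p_{\bar G}$ of $X'$ are within total variation distance $nr_M\to0$. We may thus evaluate probabilities concerning $X'$ under either law. In addition, $p_G(X')\le2p_{\bar G}(X')$ with high probability.

**Step 2: Replacing the partition by the labels.** Define $F'=\ln\{p_G(X')/p(X'\mid\mathcal D)\}$. Since $Ee^{F'-F(t,m)}=1$, we have $F(t,m)\ge F'-L$ with high probability. In the other direction,

$$
F(t,m)\le F'-\ln p(Z^t\mid X^t,Y^t).
$$

At most $M^M$ sequences with labels in $\{1,\dots,M\}$ induce a given partition. The probability that $Z^t$ is one of them and has conditional probability below $M^{-M}/n$ is at most $1/n$. Thus $|F(t,m)-F'|=O(L\ln L)=o(A_n)$ with high probability, and it suffices to treat $F'$.

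**Step 3: The upper bound.** We use a covering argument of the type in Haussler and Opper (1997) and Yang and Barron (1999). Suppose that $\mathcal D$ determines a list of at most $e^B$ mixing measures such that, on $T$, one member $G'$ satisfies

$$
\chi^2:=\int\frac{(p_{\bar G}-p_{G'})^2}{p_{G'}}\,dx\le\frac1m.\tag{5}
$$

Let $q$ be the average of the product densities in the list. The ratio $q(X')/p(X'\mid\mathcal D)$ has mean at most one. Under $p_{\bar G}$, the ratio $p_{\bar G}(X')/p_{G'}(X')$ has mean $(1+\chi^2)^{m-t}\le e$. Both ratios are at most $n$ with high probability, so

$$
F'\le B+2L+\ln2.\tag{6}
$$

We choose all members of the list to be supported in the ball of radius $R$. If $c$ is the mean of $G'$, Jensen's inequality gives $p_{G'}(x)\ge e^{-R^2/2}\phi(x-c)$. Hence

$$
\chi^2\le e^{R^2/2}\int\frac{(p_{\bar G}-p_{G'})^2}{\phi(x-c)}\,dx.\tag{7}
$$

Note that $e^{R^2}=n^{o(1)}$.

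*The case $d\ge2$.* Consider the map $\theta\mapsto\phi(\cdot-\theta)/\phi(\cdot-c)$ into $L^2(\mathcal N(c,I_d))$. On the ball, its norm is at most $e^{2R^2}$, and its Lipschitz constant is at most $(1+2R)e^{2R^2}$. For $G'=\sum_{j\le M}w'_j\delta_{\theta'_j}$, Eq. (7) yields

$$
\sqrt{\chi^2}\le n^{o(1)}\sum_{j\le M}\big(|\bar w_j-w'_j|+\bar w_j|\theta_j-\theta'_j|\big).
$$

By Eq. (4), the parameters of $\bar G$ lie in the box centered at $(\hat w_j,\mu_j)_{j\le M}$ with half-widths $n^{-u_j-s_j+\varepsilon}$ for the weights and $n^{-s_j+\varepsilon}$ for the location coordinates. Divide this box into cells with sides at most $n^{-b/2-\varepsilon}$ and $n^{u_j-b/2-\varepsilon}$, respectively. From each cell choose one probability measure supported in the ball, if there is one. Then Eq. (5) holds for large $n$, and

$$
B\le(d+1)\sum_{j\le M}\big\{L(b/2-u_j-s_j)_++2\varepsilon L+\ln3\big\}
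=A_n\{\Phi(a,b)+6\varepsilon+o(1)\}.
$$

*The case $d=1$.* Put $k=\lceil3L/\ln L\rceil$. Then

$$
(2R)^k=n^{o(1)},\qquad \ln i!=i\ln L+o(L)\quad\text{uniformly for }i\le k.\tag{8}
$$

Since $u_j+s_j\ge a/2$, Eq. (4) shows that the $i$th moment of $\bar G$ is within $n^{-a/2+\varepsilon}$ of $\sum_{j\le M}\hat w_j\mu_j^i$ for $1\le i\le k$. Divide this box of moments into cells with sides at most $\sqrt{i!}\,n^{-b/2-\varepsilon}$. From each cell choose one probability measure on $[-R,R]$ with moments in that cell, if there is one.

Let $G'$ be the member in the cell of $\bar G$. Expanding Eq. (7) in Hermite polynomials, as in Wu and Yang (2020), gives

$$
\chi^2\le e^{R^2/2}\sum_{i\ge1}\frac{\Delta_i^2}{i!},\qquad
\Delta_i=\int(\theta-c)^i\,d(\bar G-G').
$$

For $i\le k$, the binomial formula gives $|\Delta_i|\le(1+R)^i\sqrt{i!}\,n^{-b/2-\varepsilon}$. For $i>k$, we have $|\Delta_i|\le2(2R)^i$, and these terms sum to at most $n^{-3+o(1)}$. Thus Eq. (5) holds. By Eq. (8),

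$$
B\le\sum_{i=1}^k\Big\{\tfrac12\big((b-a)L-\ln i!\big)_++2\varepsilon L+\ln3\Big\}
=A_n\{\Phi(a,b)+6\varepsilon+o(1)\}.
$$

In both cases, Eq. (6) proves the upper bound.

**Step 4: Reduction of the lower bound to a volume.** Let $\mathcal E$ be an event of high probability concerning the parameters, $\mathcal D$ and $X'$. Suppose that, for every value of $(\mathcal D,X')$, the parameters for which $\mathcal E$ holds have probability at most $e^{-B}$ under Eq. (3). On $\{F'\le B-L\}$, we have $p_G(X')\le e^{B-L}p(X'\mid\mathcal D)$. Integrating first over the parameters and then over $X'$ gives

$$
P(F'\le B-L)\le P(\mathcal E^c)+e^{-L}.\tag{9}
$$

It remains to construct $\mathcal E$ with $B=A_n\{\Phi(a,b)-O(\varepsilon)-o(1)\}$.

For $d=1$, keep $k$ as above. For $d\ge2$, put $g=\lceil\sqrt{2M}\rceil$ and $k=2g+1$. For a multi-index $\beta$ with $|\beta|\le k$, define

$$
S_\beta=\sum_{j\le M}w_j\theta_j^\beta,\qquad
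\hat S_\beta=\frac1{m-t}\sum_{i=t+1}^m\mathrm{He}_\beta(X_i),
$$

where $\mathrm{He}_\beta$ is the product of monic Hermite polynomials. Recall that $\mathrm{He}_i(\theta+x)=\sum_l\binom il\theta^{i-l}\mathrm{He}_l(x)$. Under $p_{\bar G}$, the statistic $\hat S_\beta$ therefore has mean $S_\beta/(1-r_M)$ and standard deviation at most $(1+R)^k\sqrt{\beta!/(m-t)}$. There are $L^{O(1)}$ indices, so with high probability

$$
|\hat S_\beta-S_\beta|\le\delta_\beta:=\sqrt{\beta!}\,n^{-b/2+\varepsilon}\qquad(|\beta|\le k).\tag{10}
$$

Let $\mathcal E$ consist of $T$, Eq. (10), and a condition on the locations given in Step 5 or Step 6.

Fix $\mathcal D$, $X'$ and an integer $J\le M$. Under Eq. (3), condition on $(V_j,\theta_j)_{j>J}$. We can write

$$
S_\beta=\psi_\beta+r_Jc_\beta,\qquad \psi_\beta=\sum_{j\le J}w_j\theta_j^\beta,
$$

where $c_\beta$ is fixed by the conditioning, and $|c_\beta|\le R^k=n^{o(1)}$ on $T$. Round $r_J$ to a multiple of $1/n$. This shows that, on $\mathcal E$,

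$$
\psi=(\psi_\beta)_{|\beta|\le k}\ \text{ lies in one of }n+1\text{ fixed boxes with sides }4\delta_\beta.\tag{11}
$$

We also need bounds on the densities in Eq. (3). The logit of a $\mathrm{Beta}(v,v')$ variable is the difference of the logarithms of two independent gamma variables. Its density is at most the maximum density of the first logarithm, which is $v^ve^{-v}/\int_0^\infty x^{v-1}e^{-x}dx\le\sqrt v$. The map $(V_j)_{j\le J}\mapsto(w_j)_{j\le J}$ has a triangular Jacobian with diagonal entries $r_{j-1}$. At points of $T$, the density of $(w_1,\dots,w_J)$ is therefore at most

$$
\prod_{j\le J}\frac{\sqrt{n_j+1}}{w_j(1-V_j)}=\prod_{j\le J}n^{u_j+s_j+o(1)}.\tag{12}
$$

The density of $\theta_j$ is at most $n^{ds_j+o(1)}$.

**Step 5: The lower bound for $d=1$.** Take $J=\lfloor(b-a)L/\ln L\rfloor$. Since $E\big|\ln|\theta_1-\theta_2|\big|<\infty$, Markov's inequality shows that, with high probability,

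$$
\prod_{i<j\le J}|\theta_i-\theta_j|\ge\exp\big(-J^2\sqrt{\ln L}\big)=e^{-o(A_n)}.
$$

Include this condition in $\mathcal E$, and condition also on all the locations. The map from $(w_1,\dots,w_J)$ to $(\psi_0,\dots,\psi_{J-1})$ is linear, and the product above is its absolute determinant. For $j\le J$, we have $u_j+s_j=a/2+o(1)$. By Eqs. (8), (11) and (12), the probability to be bounded is at most

$$
e^{o(A_n)}\prod_{i=0}^{J-1}\sqrt{i!}\,n^{-(b-a)/2+\varepsilon}
\le\exp\big[-A_n\{(b-a)^2/4-\varepsilon-o(1)\}\big].
$$

**Step 6: The lower bound for $d\ge2$.** We first show that, with high probability, there are polynomials $P_1,\dots,P_M$ of degree at most $g$, with coefficients bounded by $n^{o(1)}$, such that

$$
P_j(\theta_l)=\mathbf 1\{j=l\}\qquad(j,l\le M).\tag{13}
$$

The polynomials of degree at most $g$ form a space of dimension at least $\binom{g+2}2>M$. We can thus choose $P$, as a function of $(\theta_l)_{l\le M,\,l\ne j}$ only, that vanishes at these points and satisfies $\int P^2dH=1$. Expansion in the orthonormal Hermite basis bounds its coefficients by $e^{O(g\ln g)}$.

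The inequality of Carbery and Wright (2001) states that, for a Gaussian measure $H$ and a polynomial of degree at most $g$ with $\int P^2dH=1$,

$$
H(|P|\le\eta)\le Cg\,\eta^{1/g}\qquad(\eta>0),
$$

where $C$ is an absolute constant. Since $\theta_j$ is independent of $P$, we have $|P(\theta_j)|\ge L^{-3g}$ except with probability $CgL^{-3}$. Set $P_j=P/P(\theta_j)$. A union bound over $j$, together with $g\ln L=o(L)$, proves the claim. Include it in $\mathcal E$.

The indices with $u_j+s_j<b/2$ form an initial segment $\{1,\dots,J\}$. Regard $\psi$ as a function of the $d_J=(d+1)J$ variables $(w_j,\theta_j)_{j\le J}$. For a tangent vector $(\dot w_j,\dot\theta_j)_{j\le J}$, put $v_j=w_j\dot\theta_j$. The inner product of $\dot\psi$ with the coefficient vector of a polynomial $Q$ of degree at most $k$ is

$$
\sum_{j\le J}\{\dot w_jQ(\theta_j)+v_j\cdot\nabla Q(\theta_j)\}.
$$

By Eq. (13), the choice $Q(\theta)=P_j(\theta)^2(\theta-\theta_j)_i$ gives the $i$th coordinate of $v_j$. The choice $Q=P_j^2$ gives $\dot w_j+2v_j\cdot\nabla P_j(\theta_j)$. Therefore $|(\dot w,v)|\le n^{o(1)}|\dot\psi|$ on $\mathcal E$.

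After its $\theta_j$-columns are divided by $w_j$, the Jacobian of $\psi$ thus has all singular values at least $n^{-o(1)}$. By the Cauchy–Binet formula, some $d_J\times d_J$ minor of the original Jacobian has absolute value at least

$$
e^{-o(L^2)}\prod_{j\le J}n^{-du_j}.
$$

There are $e^{O(L\ln L)}$ choices of rows for this minor. Each choice defines a polynomial map $\mathbb R^{d_J}\to\mathbb R^{d_J}$ of degree at most $k+1$. By Bézout's theorem, every point has at most $(k+1)^{d_J}=e^{O(L\ln L)}$ preimages at which the Jacobian is nonsingular. The change of variables formula and Eq. (11) now bound the volume of the admissible parameters by

$$
e^{o(L^2)}\,n^{d_J(-b/2+\varepsilon)}\prod_{j\le J}n^{du_j},
$$

where we used $\beta!\le k^k=n^{o(1)}$. Multiplying by the density bounds of Step 4, we obtain

$$
e^{o(L^2)}\prod_{j\le J}n^{-(d+1)(b/2-u_j-s_j-\varepsilon)}
\le\exp\big[-A_n\{\Phi(a,b)-\varepsilon-o(1)\}\big].
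$$

In both cases, Eq. (9) proves the lower bound. Since $\varepsilon$ was arbitrary, the theorem follows. **(End of Proof)**

## 4 Necessary and Sufficient Number of Particles

### 4.1 Thresholds with and without Resampling

The following theorem is our main result. Recall that $\kappa=1/8$ for $d=1$ and $\kappa=1/24$ for $d\ge2$.

**Theorem 6.** *Let $N$ depend on $n$.*

1. *If $\limsup(\ln N)/A_n<\kappa$, then every particle method has $D(n)\to1$. If it is properly weighted, then also $\hat p/p(X^n)\to0$ in probability.*
2. *If $\liminf(\ln N)/A_n>\kappa$, then the particle filter has $D(n)\to0$ and $E|\hat p/p(X^n)-1|\to0$.*

The next theorem measures the benefit of resampling.

**Theorem 7.** *For sequential imputation, both statements of Theorem 6 hold with $\kappa$ replaced by $\Phi(0,1)$. This constant is $1/4$ for $d=1$ and $1/8$ for $d\ge2$.*

To first order in the exponent, resampling therefore reduces the number of particles to its square root in one dimension, and to its cube root in higher dimensions.

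### 4.2 Proof of Theorem 6

Let $\pi$ denote the posterior $p(\cdot\mid X^n)$. For a partition $y^t$, define

$$
\rho_t(y^t)=\frac{p(y^t\mid X^n)}{p(y^t\mid X^t)},
$$

so that $I(t,n)=\ln\rho_t(Y^t)$.

*Part 1.* Choose $K=e^{\kappa'A_n}$ with $\limsup(\ln N)/A_n<\kappa'<\kappa$. Let $t=\lfloor n^{1/2}\rfloor$ for $d=1$, and $t=\lfloor n^{2/3}\rfloor$ for $d\ge2$. Let $B$ be the set of partitions of $\{1,\dots,n\}$ whose restriction $y^t$ satisfies $\rho_t(y^t)\ge K$. Corollary 5 gives $E\pi(B)\to1$.

For every $y^t$, the tower property gives $E[\rho_t(y^t)\mid X^t]=1$. The list at time $t$ is determined by $X^t$ and the seed. By Markov's inequality and a union bound, it contains a partition with $\rho_t\ge K$ with probability at most $N/K\to0$. Every final particle extends a member of this list. Hence, with high probability, no final particle belongs to $B$, and $D(n)\to1$.

For a properly weighted method, the total weight outside $B$, divided by $p(X^n)$, has expectation $E\pi(B^c)\to0$. With high probability there is no weight inside $B$. Thus $\hat p/p(X^n)\to0$ in probability.

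*Part 2.* Choose $K=e^{\kappa'A_n}$ with $\kappa<\kappa'<\liminf(\ln N)/A_n$. Now let

$$
B=\{y:\rho_t(y^t)\le K\text{ for all }t\le n\}.
$$

Again $E\pi(B)\to1$ by Corollary 5.

Condition on $X^n$. For a function $f$ of the partition with values in $[0,1]$, define

$$
h_t(y^t)=\rho_t(y^t)\,E[f(Y^n)\mid X^n,Y^t=y^t],
$$

$$
Q_t=\frac{\hat p_t}{p(X^t)},\qquad U_t=\frac{Q_t}N\sum_ih_t(y^{t,i}).
$$

Summation over the extensions of $y^{t-1}$ gives

$$
\sum_{y^t}p(X_t,y^t\mid X^{t-1},y^{t-1})\,h_t(y^t)=p(X_t\mid X^{t-1})\,h_{t-1}(y^{t-1}).
$$

Hence $U_t$ is a martingale with $U_0=\pi(f)$. The same argument with horizon $t$ and $f=1$ shows that $EQ_t=1$.

Suppose first that $f$ vanishes outside $B$, so that $0\le h_t\le K$. Given the past of the algorithm, $Q_t$ is fixed and the new particles are i.i.d. The conditional variance of $U_t$ is therefore at most $KQ_tU_{t-1}/N$. By the Cauchy–Schwarz inequality,

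$$
E|U_n-\pi(f)|\le\sum_{t=1}^n\sqrt{K/N}\;E\sqrt{Q_tU_{t-1}}\le n\sqrt{K/N}.
$$

Let $\hat\pi$ be the empirical distribution of the final particles. Splitting a general $f$ into its parts on $B$ and $B^c$, we obtain

$$
E\big[\,|Q_n\hat\pi(f)-\pi(f)|\ \big|\ X^n\big]\le\eta:=n\sqrt{K/N}+2\pi(B^c).\tag{14}
$$

Since $L=o(A_n)$, we have $E\eta\to0$. Taking $f=1$ proves the claim for $\hat p$. Finally, $|\hat\pi(f)-Q_n\hat\pi(f)|\le|Q_n-1|$, so

$$
E\big[\,|\hat\pi(f)-\pi(f)|\ \big|\ X^n\big]\le2\eta
$$

for every $f$. This gives $D(n)\le2E\eta\to0$. It also shows that a single run estimates any given posterior probability accurately. **(End of Proof)**

### 4.3 Proof of Theorem 7

Let $\rho(y)$ be the ratio of $\pi(y)$ to the probability that one particle generates $y$. Put $m_t(x)=p(X_{t+1}=x\mid X^t,Y^t)$. Then

$$
\ln\rho(Y^n)=F(0,n)+\ln\Lambda,\qquad
\Lambda=\prod_{t=0}^{n-1}\frac{m_t(X_{t+1})}{p_G(X_{t+1})}.\tag{15}
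$$

We show that $\ln\Lambda$ is negligible. Since $m_t$ is the conditional mean of $p_G$, bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$
E[-\ln\Lambda]\le\sum_{t=0}^{n-1}E\int\frac{\mathrm{Var}(p_G(x)\mid X^t,Y^t)}{m_t(x)}\,dx.\tag{16}
$$

In this subsection, index the blocks of $Y^t$ by $j=1,\dots,k_t$, and denote their sizes by $n_j$. Given $(X^t,Y^t)$, their centers $\vartheta_j$ are independent with laws $\mathcal N(\mu_j,\sigma_j^2I_d)$, where $\sigma_j^2=(n_j+\tau^{-2})^{-1}$. Put $n_0=\alpha$, $\mu_0=0$ and $\sigma_0=\tau$. Let $E_j$ denote the expectation over $\vartheta\sim\mathcal N(\mu_j,\sigma_j^2I_d)$. Then

$$
m_t(x)=\sum_{j=0}^{k_t}\frac{n_j}{t+\alpha}E_j\phi(x-\vartheta).
$$

Given also the centers, $G$ is a Dirichlet process with base measure $\nu=\alpha H+\sum_{j\ge1}n_j\delta_{\vartheta_j}$. The conditional variance of $\int f\,dG$ is therefore at most $\int f^2d\nu/(t+\alpha)^2$ (Ferguson, 1973). For $j\ge1$, the Gaussian Poincaré inequality bounds the variance of $\phi(x-\vartheta_j)$ by $n_j^{-1}E_j[|x-\vartheta|^2\phi(x-\vartheta)^2]$. The law of total variance yields

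$$
\mathrm{Var}(p_G(x)\mid X^t,Y^t)\le\sum_{j=0}^{k_t}\frac{n_j}{(t+\alpha)^2}E_j\big[(1+|x-\vartheta|^2)\phi(x-\vartheta)^2\big].
$$

The last expectation, divided by $E_j\phi(x-\vartheta)$, equals $E[(1+|\xi|^2)\phi(\xi)]$, where

$$
\xi\sim\mathcal N\Big(\frac{x-\mu_j}{1+\sigma_j^2},\frac{\sigma_j^2}{1+\sigma_j^2}I_d\Big).
$$

Since $\sigma_j\le\tau$, it is at most $Ce^{-c|x-\mu_j|^2}$, with positive constants depending only on $d$ and $\tau$. The integral in Eq. (16) is thus at most

$$
\frac C{t+\alpha}\int\max_je^{-c|x-\mu_j|^2}dx\le\frac{C'(1+\max_j|\mu_j|)^d}{t+\alpha}.
$$

Given $Y^t$, each $\mu_j$ is a centered Gaussian vector with covariance at most $\tau^2I_d$. Also, $Ek_t=\sum_{i<t}\alpha/(\alpha+i)=O(L)$. Hence

$$
E\max_j|\mu_j|^d\le\Big(E\sum_j|\mu_j|^{2d}\Big)^{1/2}=O(\sqrt L).
$$

It follows that $E[-\ln\Lambda]=O(L^{3/2})$. Since $E\Lambda=1$, we have $E(\ln\Lambda)_+\le1$, and so $E|\ln\Lambda|=o(A_n)$. Eq. (15) and Theorem 4 now give

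$$
\ln\rho(Y^n)/A_n\to\Phi(0,1)\quad\text{in probability}.
$$

The rest is the truncation argument of Chatterjee and Diaconis (2018). Take $K=e^{\kappa'A_n}$, with $\kappa'$ strictly between $\Phi(0,1)$ and the relevant limit of $(\ln N)/A_n$.

Below the threshold, the set $\{\rho\ge K\}$ has mean posterior mass tending to one. It contains a particle with probability at most $N/K$, and we conclude as in Part 1.

Above the threshold, put $B=\{\rho\le K\}$. The variance of $N^{-1}\sum_i(\rho f\mathbf 1_B)(y^i)$ is at most $K/N$. Thus Eq. (14) holds for the weighted empirical distribution, with $Q_n=\hat p/p(X^n)$, and we conclude as in Part 2. **(End of Proof)**

### 4.4 Application to Methods that Revise Labels

Block sampling and lookahead methods allow a label to depend on some later data (Doucet et al., 2006; Lin et al., 2013). The lower bound persists under long delays.

**Definition 8 (Delay).** A method has $N$ particles and *delay exponent* $\gamma>1$ if the following holds whenever $t^\gamma\le n$. The restriction of the output to $\{1,\dots,t\}$ belongs to a list of at most $N$ partitions computed from $X^{\lfloor t^\gamma\rfloor}$, the horizon and the seed.

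**Theorem 9.** *Define*

$$
\kappa_\gamma=\frac1{8\gamma}\quad(d=1,\ \gamma>1),\qquad
\kappa_\gamma=\frac{(2-\gamma)^2}{8\gamma(4-\gamma)}\quad(d\ge2,\ 1<\gamma<2).
$$

*If $\limsup(\ln N)/A_n<\kappa_\gamma$, then every method with delay exponent $\gamma$ has $D(n)\to1$.*

**Proof of Theorem 9:** Take $a=1/(2\gamma)$ for $d=1$, and $a=2/\{\gamma(4-\gamma)\}$ for $d\ge2$. In both cases $\gamma a<1$. Put $t=\lfloor n^a\rfloor$ and $s=\lfloor t^\gamma\rfloor$. By Corollary 5 and Eq. (2),

$$
\frac1{A_n}\ln\frac{p(Y^t\mid X^n)}{p(Y^t\mid X^s)}
=\frac{I(t,n)-I(t,s)}{A_n}\to\Gamma(a,1)-\Gamma(a,\gamma a)=\kappa_\gamma
$$

in probability. For every $y^t$, the ratio $p(y^t\mid X^n)/p(y^t\mid X^s)$ has conditional mean one given $X^s$. The proof of Theorem 6, Part 1, applies with this ratio in place of $\rho_t$. **(End of Proof)**

## 5 Discussion

### 5.1 Interpretation of Theorem 6

The constants have a simple informal meaning. Let $d\ge2$, and consider a cluster of weight $w$. A labeled sample of size $t$ determines its location, and its weight in relative terms, to accuracy $(tw)^{-1/2}$. An unlabeled sample gives only about $(w\sqrt t)^{-1}$, because a small cluster is hidden beneath the large ones.

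A particle treats its imputed labels as observed. It therefore fixes more digits of each parameter than the data justify. Later data reveal some of these digits, and the list must already contain a particle that guessed them correctly. For one parameter, the logarithmic cost of this guess is

$$
\Big(\min\big\{\ln\sqrt{tw},\ \ln(w\sqrt n)\big\}\Big)_+-\big(\ln(w\sqrt t)\big)_+.
$$

There are $d+1$ parameters per cluster, and about $\alpha$ clusters per unit of $\ln(1/w)$. The total cost is largest at $t=n^{2/3}$.

In one dimension, the data reveal only about $\ln n/\ln\ln n$ moments of $G$. This is fewer than the number of clusters, so the guesses concern moments instead of individual clusters. The parameter $\alpha$ then drops out of the leading term, and the critical time is $t=n^{1/2}$.

### 5.2 Comparison with the Results of Former Studies

For a regular finite mixture and $m$ proportional to $t$, the results of Yamazaki (2016) show that the mean of $I(t,m)$ converges to a constant determined by Fisher information matrices. For the Dirichlet process mixture, Corollary 5 shows that $\max_tI(t,n)$ grows faster than $\ln n$. This growth rules out a polynomial number of particles.

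The ratios $\rho_t$ also appear in the classical asymptotic variance of $\hat p$ for fixed $n$ and $N\to\infty$ (Doucet and Johansen, 2011). A large variance does not by itself imply failure, and the formula concerns one algorithm. Chatterjee and Diaconis (2018) characterized the sample size of importance sampling by the typical logarithmic weight, but they treated independent samples. Theorem 6 gives a matching pair of bounds for interacting particles, with a lower bound that covers every proposal and selection rule.

The exponential growth suggested by Chopin et al. (2010) and Trojan et al. (2026) does not occur in our setting. Their concern about degeneracy is nevertheless confirmed, since superpolynomial growth is necessary even when the model is correct.

### 5.3 Scope of the Results

The theorems concern data drawn from the model, with fixed dimension and known component covariance. They give the leading term of $\ln N$, and the remainders in the proofs decrease slowly. The lower bound applies to the law of the partition and to the marginal likelihood. Coarser summaries, such as the centers of the largest clusters, may need fewer particles.

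For a factorized list such as that of Trojan et al. (2026), $N$ counts the partitions represented, which can greatly exceed the memory used. Methods that keep revising arbitrarily old labels are not covered.

## 6 Conclusion

We determined, to first order in the exponent, the number of particles required for sequential clustering with a Dirichlet process mixture of Gaussians. The number is superpolynomial and quasi-polynomial in $n$, and it is governed by the largest effect of later data on earlier labels. The ordinary particle filter attains the optimal leading constant. Any method that improves this constant must give up the restriction to an explicit list of partitions whose past labels are fixed.
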